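# The Sampling Cost of Sparse Optimal Policies in Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse policy regularizers are recommended for Markov decision processes (MDPs) with many actions. We ask how many Q-values must be evaluated to draw one action from the regularized optimal policy, within total variation $\varepsilon$, when the actions are too many to enumerate. For the softmax policy, $O(\log\frac1\varepsilon)$ evaluations suffice. We determine how close a sparse regularizer in the framework of Li, Yang and Zhang can come. Let $B(k)/k$ be non-decreasing. Some sparse regularizer reaches accuracy $2^{-k}$ with $O(B(k))$ evaluations if and only if $\sum_k (kB(k))^{-1/2}<\infty$. In particular, cost $O(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^{c})$ is attainable exactly when $c>2$. The standard sparse regularizers are far from this limit. The Tsallis entropy of index $q>1$ costs $\Theta(\varepsilon^{-2\min\{q-1,1\}})$, and the exponential and cosine regularizers cost $\Theta(\varepsilon^{-2})$.

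## 1 Introduction

Policy regularization makes the optimal policy of an MDP stochastic. The Shannon entropy yields a softmax policy, which plays every action with positive probability. The Tsallis entropy yields a sparse policy, which never plays sufficiently bad actions [2, 3]. Li, Yang and Zhang [1] placed both in a framework with a general bonus $\phi$. They showed that sparsity is possible exactly when $x\phi(x)$ has finite slope at zero, and they proposed several families with this property. Large action spaces were a main motivation.

In such spaces, executing the policy is itself a problem, even if the optimal Q-function can be evaluated. The policy involves a normalization term that depends on all the Q-values at the current state. For softmax this term is a multiplicative constant, and rejection sampling does not need it. For a sparse policy it also determines which actions are discarded. Huang et al. [5] handle this, in the quadratic case, by estimating it from a sample of actions. It is natural to ask how much of the resulting cost is forced by sparsity, and how much a better regularizer can remove.

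In this paper we answer both questions. We first prove a lower bound for all sparse regularizers, in the form of a series that must converge. We then construct a sparse regularizer and a sampler for every regular budget that the series allows. Finally, we find the exact rates for the Tsallis family and for the exponential and cosine regularizers of [1]. These rates are polynomial in $1/\varepsilon$. They can therefore be improved exponentially without giving up exact zeros, but never all the way to the rate of softmax.

## 2 Notation and preliminaries

**Regularized MDPs.** Consider a finite MDP with action set $\mathcal A$, discount $\gamma$, and rewards scaled to $[0,1-\gamma]$. Let $\nu$ be the uniform distribution on $\mathcal A$. For a regularizer $\phi$ and a coefficient $\lambda>0$, the objective is

$$\max_\pi\ \mathbb E\sum_{t\ge0}\gamma^t\Big(r(s_t,a_t)+\lambda\,\phi\big(|\mathcal A|\,\pi(a_t|s_t)\big)\Big).\tag{1}$$

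Thus $\phi$ is applied to the density of the policy, as it is for continuous actions in [1]. Up to an additive constant, (1) is the problem of [1] with regularizer $x\mapsto\phi(|\mathcal A|x)-\phi(|\mathcal A|)$. This scaling changes nothing for the Shannon entropy and rescales $\lambda$ for the Tsallis entropy. Without it, a fixed sparse regularizer can put constant mass on one hidden action, and $\Omega(|\mathcal A|)$ evaluations are trivially necessary.

We write $\sigma(\theta)=e^\theta/(1+e^\theta)$. Positive constants $c,C$ and all implied constants may depend on $\phi$ and $\lambda$, but not on $\mathcal A$ or the Q-values.

**Bernoulli factories.** A $p$-coin shows heads with probability $p$. A randomized routine has *scale* $L\ge1$ if the number $T$ of inputs it consumes satisfies $\mathbb Ee^{T/L}\le2$. We use the following result of Nacu and Peres.

**Fact 1** ([10, Theorem 2 and Proposition 21]). *Let $I\subset(0,1)$ be a closed interval and let $h:I\to(0,1)$ be real analytic. There is a routine that turns independent $p$-coins into an $h(p)$-coin for every unknown $p\in I$, with scale bounded uniformly in $p$.*

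## 3 Sampling in regularized MDPs

### 3.1 Assumption for regularizers

Put $f(x)=x\phi(x)$. We impose the conditions of [1] on the whole range of densities, together with a growth condition.

**Assumption 1.** *On $(0,\infty)$, $\phi$ is non-increasing and differentiable, and $f$ is strictly concave. Moreover $\phi(1)=0$, $f(0+)=0$, and $f'(x)\to-\infty$ as $x\to\infty$.*

The expected bonus is at most zero, with equality for the uniform policy. Hence the optimal Q-values lie in $[0,1]$. Fix a state $s$ and write $Q=Q^*_\lambda(s,\cdot)$. Every $Q\in\{0,1\}^{\mathcal A}$ arises in an MDP with one decision state and two absorbing states.

Let $\tau=\lambda(f'(0)-f'(1))\in(0,\infty]$. Define

$$G(z)=(f')^{-1}\big(f'(1)-z/\lambda\big)\ \text{ for } z>-\tau,\qquad G(z)=0\ \text{ otherwise}.$$

Then $G$ is continuous, strictly increasing where positive, and $G(0)=1$. By [1, Theorem 1], the optimal policy at $s$ is

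$$\pi_Q(a)=\frac{G(Q(a)-\mu)}{|\mathcal A|},\tag{2}$$

where $\mu\in[0,1]$ is the unique solution of $\Psi(\mu)=1$ for $\Psi(m)=\mathbb E_{a\sim\nu}G(Q(a)-m)$.

**Definition 1.** The pair $(\phi,\lambda)$ is *sparse* if $\tau<1$.

This is exactly the case in which some $\pi_Q$ with $Q\in[0,1]^{\mathcal A}$ has a zero, for large $\mathcal A$. It holds for small $\lambda$ if and only if $f'(0)<\infty$, which is the criterion of [1].

**Definition 2.** An *$\varepsilon$-sampler* for $\mathcal A$ is a randomized algorithm that adaptively queries entries of an unknown $Q\in[0,1]^{\mathcal A}$ and returns an action. For every $Q$, the law of this action must be within total variation $\varepsilon$ of $\pi_Q$. Let $N(\varepsilon)$ be the least $n\ge1$ such that every finite $\mathcal A$ has an $\varepsilon$-sampler making at most $n$ queries. Define $\bar N(\varepsilon)$ likewise, with the expected number of queries bounded for every $Q$.

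Two examples show that this cost can be small. For softmax, accept $a\sim\nu$ with probability $e^{(Q(a)-1)/\lambda}$ and repeat. This gives $N(\varepsilon)=O(\log\frac1\varepsilon)$. For $\phi(x)=\frac12(1-x)$ we have $G(z)=(1+z/\lambda)_+$. If $\lambda\ge1$, two queries give an exact sample: draw $a,b\sim\nu$, return $a$ with probability $\frac12+\frac{Q(a)-Q(b)}{2\lambda}$, and otherwise return $b$. Theorem 3 shows that the cost for this regularizer becomes $\Theta(\varepsilon^{-2})$ as soon as $\lambda<1$, which is when it becomes sparse.

### 3.2 Sparsity and sampling cost

Assumption 1 is in force from now on. Our first result needs no further regularity. Its proof is in Appendix B.

**Theorem 1.** *If $(\phi,\lambda)$ is sparse, then*

$$\sum_{k\ge1}\frac1{\sqrt{k\,N(2^{-k})}}<\infty.$$

*Moreover, $\bar N(\varepsilon)=\Omega(\log\frac1\varepsilon)$.*

Our main result is that this series is the only obstruction to a regular budget. The construction is in Section 4 and the proof is in Appendices C and D.

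**Theorem 2.** *Let $B:\mathbb N\to(0,\infty)$ be such that $B(k)/k$ is non-decreasing and $\sum_k(kB(k))^{-1/2}<\infty$. There is a regularizer $\phi$ satisfying Assumption 1 such that, for every $\lambda<1/\log3$, the pair $(\phi,\lambda)$ is sparse and*

$$N(2^{-k})=O(B(k)).$$

Taking $B(k)=k\log^c(k+1)$ in the two theorems gives a threshold.

**Corollary 1.** *A sparse pair with $N(\varepsilon)=O\big(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^c\big)$ exists if and only if $c>2$.*

### 3.3 Cost of the basic regularizers

For the regularizers proposed in [1], the cost is governed by the behavior of $f'$ at zero. The lower bounds are proved in Appendix B and the upper bounds in Appendix E.

**Theorem 3.**

1. *Every regularizer has $N(\varepsilon)=O(\varepsilon^{-2})$ and $\bar N(\varepsilon)=O(\varepsilon^{-1})$.*
2. *Let $(\phi,\lambda)$ be sparse, with $f''$ continuous and negative on $(0,\infty)$. Suppose $f'(0)-f'(x)=\Theta(x^\zeta)$ as $x\to0$, where $\zeta>0$. Then $N(\varepsilon)=\Omega(\varepsilon^{-2\min\{\zeta,1\}})$. If $\zeta\ge1$, then also $\bar N(\varepsilon)=\Omega(\varepsilon^{-1})$.*
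3. *The Tsallis regularizer $\phi(x)\propto1-x^{q-1}$ with $1<q<2$ has $N(\varepsilon)=O(\varepsilon^{-2(q-1)})$.*

The resulting rates, for any $\lambda$ that makes the pair sparse, are as follows. For the cosine, $f$ is continued beyond $x=1$ by its quadratic Taylor polynomial, so that it stays concave.

| Regularizer | $\zeta$ | $N(\varepsilon)$ |
|---|---|---|
| Tsallis, $1<q<2$ | $q-1$ | $\Theta(\varepsilon^{-2(q-1)})$ |
| Tsallis, $q\ge2$ | $q-1$ | $\Theta(\varepsilon^{-2})$ |
| $e-e^x$ | $1$ | $\Theta(\varepsilon^{-2})$ |
| $\frac12(1-x)+(1-x^2)$ | $1$ | $\Theta(\varepsilon^{-2})$ |
| $\cos\frac{\pi x}2$ | $2$ | $\Theta(\varepsilon^{-2})$ |

## 4 Gated rejection sampling

We design the acceptance rule first and derive the regularizer from it. Fix positive widths $\omega_1,\omega_2,\dots$ with

$$\omega_j/2\le\omega_{j+1}\le\omega_j,\qquad\sum_j\omega_j=\tfrac14.\tag{3}$$

Set $n_j=\lceil2^j/\omega_j^2\rceil$ and $t_j=\frac14+2\sum_{i\ge j}\omega_i$. A sequence of coin tosses *passes test $j$* if at least $t_jn_j$ of its first $n_j$ tosses are heads. The thresholds decrease, so a sequence that has passed several tests rarely fails a later one.

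Let $H_j(\theta)$ be the probability that independent $\sigma(\theta)$-coins pass tests $1,\dots,j$, and let $H=\lim_jH_j$. We multiply the softmax weight by this gate:

$$\Gamma(\theta)=\frac{e^\theta H(\theta)}{H(0)},\qquad\phi(x)=\int_0^1\Gamma^{-1}(y)\,dy-\frac1x\int_0^x\Gamma^{-1}(y)\,dy.\tag{4}$$

**Proposition 1.** *The regularizer (4) is well defined and satisfies Assumption 1. It has $\tau=\lambda\log3$ and $G(z)=\Gamma(z/\lambda)$. The function $G$ is smooth and satisfies $G'\ge G/\lambda$.*

Running the tests requires coins whose bias depends on the unknown $\mu$. An estimate of $\mu$ from $n$ queries has error of order $n^{-1/2}$, which is far too large. We use instead a bounded random variable whose *mean* is extremely close to $\mu$. Let

$$G_j(z)=e^{z/\lambda}H_j(z/\lambda)/H(0),\qquad\Psi_j(m)=\mathbb E_\nu G_j(Q-m).$$

**Proposition 2.** *For all sufficiently large $J$, there is a pilot phase that makes $O(n_J)$ queries and succeeds with probability at least $1-e^{-2^J}$. Given any successful pilot, there is $\mu_J\in[-1,2]$ with*

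$$\Psi_J(\mu_J)=1,\qquad|\mu_J-\mu|\le Ce^{-2^J},$$

*and one can generate independent copies of a variable $Y$ with $|Y|\le C$ and $\mathbb EY=\mu_J$. The number $T$ of queries per copy satisfies $\mathbb E\exp(c\omega_J^2T)\le\exp(C\omega_J^2)$. The constants do not depend on $J$.*

Fix a constant $K\ge\max\{4,1+\sup|Y|\}$, and let $z=Q(a)-\mu_J\in[-2,2]$. Declaring heads with probability $\frac12+\frac{Q(a)-Y}{2K}$ gives a $(\frac12+\frac z{2K})$-coin. By Fact 1, copies of $Y$ then yield $e^{(z-3)/\lambda}$-coins and $\sigma(z/\lambda)$-coins with scale $O(1)$.

**Algorithm 1: Gated rejection sampling at level $J$.** Let $M=e^{3/\lambda}/H(0)$.

1. Run the pilot phase.
2. Repeat at most $\lceil M2^J\rceil$ times:
   - Draw $a\sim\nu$ and query $Q(a)$.
   - Toss an $e^{(z-3)/\lambda}$-coin. On tails, end the round.
   - Run tests $1,\dots,J$ in order on a fresh sequence of $\sigma(z/\lambda)$-coins. End the round at the first failure. If all tests pass, return $a$.
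3. Return an arbitrary action if no round succeeds, if the query count reaches a large constant times $n_J$, or if a failed pilot leaves a step undefined.

## 5 Conclusion

We have characterized the regular query budgets that are compatible with a sparse optimal policy, and we have shown that the standard sparse regularizers are exponentially far from the best ones. The results concern reproducing the policy in total variation with $\lambda$ fixed. They do not bound the cost of merely achieving a good return. We have not optimized the dependence on $\lambda$, and we have determined the expected cost $\bar N$ only in the case $\zeta\ge1$ of Theorem 3.

## References

[1] X. Li, W. Yang and Z. Zhang. A regularized approach to sparse optimal policy in reinforcement learning. *NeurIPS*, 2019.

[2] K. Lee, S. Choi and S. Oh. Sparse Markov decision processes with causal sparse Tsallis entropy regularization for reinforcement learning. *IEEE Robotics and Automation Letters*, 2018.

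[3] O. Nachum, Y. Chow and M. Ghavamzadeh. Path consistency learning in Tsallis entropy regularized MDPs. arXiv:1802.03501, 2018.

[4] M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

[5] A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy and D. J. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.

[6] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.

[7] A. Block and A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.

[8] A. Kurennoy, R. Yarullin and F. Reid. Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

[9] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

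[10] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15:93–115, 2005.

[11] O. Holtz, F. Nazarov and Y. Peres. New coins from old, smoothly. *Constr. Approx.*, 2011.

[12] G. G. Lorentz. The degree of approximation by polynomials with positive coefficients. *Math. Ann.*, 1963.

[13] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.

[14] J. B. Keller. On solutions of $\Delta u=f(u)$. *Comm. Pure Appl. Math.*, 1957.

[15] R. Osserman. On the inequality $\Delta u\ge f(u)$. *Pacific J. Math.*, 1957.

[16] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

[17] J. H. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

[18] L. M. Delves and J. N. Lyness. A numerical method for locating the zeros of an analytic function. *Math. Comp.*, 1967.

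[19] W. R. Schucany, H. L. Gray and D. B. Owen. On bias reduction in estimation. *J. Amer. Statist. Assoc.*, 1971.

[20] T. L. Lai. Nearly optimal sequential tests of composite hypotheses. *Ann. Statist.*, 1988.

# Appendix

## A Related Work

**Sampling from regularized policies.** The works [1–4] describe regularized optimal policies and algorithms for learning them. The query cost of approximate sampling is well understood when the target density can be evaluated, exactly or up to a multiplicative constant [6–8]. This covers softmax but not (2) in general. The closest work on sparse policies is [5], which combines an empirical normalizer with rejection sampling for the quadratic regularizer and proves regret guarantees. We know of no earlier optimal total variation rates for sparse policies, nor of an optimization of this cost over regularizers.

**Bernoulli factories.** Keane and O'Brien [9] showed that a nonconstant function with an interior zero cannot be simulated exactly. This is the qualitative obstruction that Theorem 1 quantifies. Nacu and Peres [10] treat analytic functions with values in $(0,1)$. Lorentz [12] and Holtz, Nazarov and Peres [11] obtain the rate $n^{-\alpha/2}$ for positive $C^\alpha$ functions of one coin, and this exponent reappears in Theorem 3. Our targets have zeros and depend implicitly on an arbitrary distribution of Q-values.

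**Borrowed techniques.** The gradient bound in Lemma 1 is Glaeser's inequality [13]. The series in Theorem 1 has the form of the Keller–Osserman blow-up condition [14, 15]. Proposition 2 uses randomized telescoping sums [16, 17], contour formulas for roots [18], and randomized evaluation of power series as in [10]. Appendix E uses the generalized jackknife [19] and a sequential test in the style of [20].

## B Proof for Lower Bounds

Let $(\phi,\lambda)$ be sparse. Suppose a fraction $p$ of the actions has $Q=1$ and the rest have $Q=0$. Then $\mu=\mu(p)$ solves

$$pG(1-\mu)+(1-p)G(-\mu)=1,\tag{5}$$

and the actions with $Q=0$ receive total mass $F(p)=(1-p)G(-\mu(p))$. By uniqueness of the root, $F$ is continuous on $[0,1]$, and $F(0)=1$. Put $p_*=1/G(1-\tau)\in(0,1)$ and $\theta_*=\sigma^{-1}(p_*)$. Evaluating the left side of (5) at $\mu=\tau$ shows that $F(p)>0$ for $p<p_*$ and $F(p_*)=0$.

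**Lemma 1.** *Let $\varepsilon<\frac12$ and $n=N(\varepsilon)$. There is $P:[0,1]\to[0,1]$ with $\|P-F\|_\infty\le2\varepsilon$ such that $u(\theta)=-\log P(\sigma(\theta))$ satisfies $u''\le n/2$, and $\sqrt u$ is $\frac12\sqrt n$-Lipschitz.*

*Proof.* Let the entries of $Q$ be independent $p$-coins, and let $P(p)$ be the probability that the sampler returns an action with $Q=0$. Then $|P(p)-\mathbb EF(\hat p)|\le\varepsilon$, where $\hat p$ is the realized fraction of ones. By uniform continuity, $\|P-F\|_\infty\le2\varepsilon$ once $\mathcal A$ is large enough.

We may assume that the sampler also queries its output and makes exactly $n+1$ distinct queries. The answers are independent $p$-coins, so $P(p)=\sum_ib_ip^i(1-p)^{n+1-i}$ with $b_i\ge0$, not all zero. Hence

$$u(\theta)=(n+1)\log(1+e^\theta)-\log\sum_ib_ie^{i\theta}.$$

The last logarithm is convex, so $u''\le(n+1)/4\le n/2$. Thus $0\le u(\theta+h)\le u(\theta)+u'(\theta)h+nh^2/4$ for all real $h$. This forces $(u')^2\le nu$, which gives the Lipschitz bound. ∎

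The same construction applies to a sampler with expected cost at most $\bar n$, and again gives $\|P-F\|_\infty\le2\varepsilon$. Let $\mathrm{kl}$ denote binary relative entropy. The chain rule and data processing yield

$$(\bar n+1)\,\mathrm{kl}(p,p_*)\ge\mathrm{kl}(P(p),P(p_*))\ge P(p)\log\frac{P(p)}{2e\varepsilon},\tag{6}$$

where we used $\mathrm{kl}(x,y)\ge x\log(x/y)-x$ and $P(p_*)\le2\varepsilon$.

**Proof for Theorem 1.** For $j\ge0$, let $\theta_j$ be the smallest solution of $F(\sigma(\theta))=2^{-4^j}$. By continuity, $\theta_0<\theta_1<\dots<\theta_*$. Apply Lemma 1 with $\varepsilon_j=2^{-4^{j+2}}$. Then

$$u(\theta_j)\le(4^j+1)\log2,\qquad u(\theta_{j+1})\ge(4^{j+1}-1)\log2.$$

So $\sqrt u$ increases by at least $(\sqrt3-\sqrt2)\sqrt{\log2}\cdot2^j\ge2^j/4$ between these points. The Lipschitz bound gives

$$2^j/\sqrt{N(\varepsilon_j)}\le2(\theta_{j+1}-\theta_j).$$

Since $N(2^{-k})$ is non-decreasing, the terms of the series with $4^{j+2}\le k<4^{j+3}$ sum to at most $12\cdot2^j/\sqrt{N(\varepsilon_j)}$. The sum over $k\ge16$ is therefore at most $24(\theta_*-\theta_0)$.

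The bound on $\bar N$ follows from (6) with $p=p_*/2$. ∎

**Proof for Theorem 3(2).** Let $y=\tau-\mu$ be small and positive. The two densities in (5) are $x_0=G(y-\tau)$ and $x_1=G(1-\tau+y)$. We have $y=\lambda(f'(0)-f'(x_0))=\Theta(x_0^\zeta)$. Since $G'(1-\tau)>0$, we also have $x_1-1/p_*=\Theta(y)$. Put $b=\min\{\zeta,1\}$. Solving (5) for $p$ gives

$$p_*-p=\frac{p_*(x_1-1/p_*)+(1-p_*)x_0}{x_1-x_0}=\Theta(x_0^{b}).$$

As $F(p)=\Theta(x_0)$, it follows that $F(\sigma(\theta_*-\delta))=\Theta(\delta^{1/b})$ as $\delta\downarrow0$.

Take $\delta=(D\varepsilon)^b$ for a large constant $D$, and let $P_i=P(\sigma(\theta_*-i\delta))$. For small $\varepsilon$, we have $P_0\le2\varepsilon$, $P_1\ge cD\varepsilon$ and $P_2\le CD\varepsilon$, with $c,C$ independent of $D$. Lemma 1 gives

$$\frac{n\delta^2}2\ge u(\theta_*)-2u(\theta_*-\delta)+u(\theta_*-2\delta)=\log\frac{P_1^2}{P_0P_2}\ge1.$$

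Hence $n=\Omega(\varepsilon^{-2b})$. If $b=1$, apply (6) at $p=\sigma(\theta_*-\delta)$. There $\mathrm{kl}(p,p_*)=O(\varepsilon^2)$ and the right side is $\Omega(\varepsilon)$, so $\bar n=\Omega(1/\varepsilon)$. ∎

## C Proof for the Gated Regularizer

**Lemma 2.** *For $j\ge2$,*

$$0\le H_{j-1}-H_j\le e^{-2^j}\ \text{ on }\mathbb R,\qquad|H_{j-1}-H_j|\le e^{-2^{j-1}}\ \text{ on }\{|\operatorname{Im}\theta|\le\omega_j\}.$$

*Also $|H_1|\le e$ on $\{|\operatorname{Im}\theta|\le\omega_1\}$.*

*Proof.* For real $\theta$, the difference is the probability that the first failure occurs at test $j$. We have $t_{j-1}-t_j=2\omega_{j-1}$. If $\sigma(\theta)$ lies below the midpoint of these thresholds, passing test $j-1$ requires a deviation of at least $\omega_{j-1}$. Otherwise, failing test $j$ requires such a deviation. In both cases Hoeffding's inequality gives the bound $\exp(-2n_{j-1}\omega_{j-1}^2)\le e^{-2^j}$.

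The probability of any event on $n_j$ tosses has the form $\sum_lb_le^{l\theta}/(1+e^\theta)^{n_j}$ with $b_l\ge0$. For real $\theta$ and $|\eta|\le1$,

$$|1+e^{\theta+\mathrm i\eta}|\ge(1+e^\theta)\cos(\eta/2)\ge(1+e^\theta)e^{-\eta^2/4}.$$

Moving from $\theta$ to $\theta+\mathrm i\eta$ with $|\eta|\le\omega_j$ therefore multiplies the modulus by at most $e^{n_j\omega_j^2/4}\le e^{2^{j-1}}$. This proves both complex bounds. ∎

**Proof for Proposition 1.** By (3), $\omega_j\ge2^{1-j}\omega_1$, so

$$\sum_je^{-2^{j-1}}\omega_j^{-l}<\infty\quad\text{for every }l.\tag{7}$$

Lemma 2 and Cauchy's estimates now show that $H$ is smooth. It is non-decreasing, because additional heads never cause a test to fail.

If $\sigma(\theta)<\frac14$, the law of large numbers gives $H(\theta)=0$. If $\sigma(\theta)>\frac14$, almost surely only finitely many tests fail. So for some $j$, all tests after $j$ pass with positive probability. Requiring the first $n_j$ tosses to be heads keeps this probability positive and makes every test pass. Hence $H(\theta)>0$. By continuity, $H$ vanishes exactly on $(-\infty,-\log3]$.

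Thus $\Gamma$ is an increasing bijection from $[-\log3,\infty)$ onto $[0,\infty)$, with $\Gamma(0)=1$ and $\Gamma'\ge\Gamma$. From (4), $f(0+)=f(1)=0$ and $f'(1)-f'(x)=\Gamma^{-1}(x)$. So $f$ is strictly concave, $f'\to-\infty$, and $\phi(x)=f(x)/x$ is non-increasing. The statements about $\tau$ and $G$ follow. ∎

We record further consequences of Lemma 2, Cauchy's estimates and (7). On the rectangle $|\operatorname{Re}z|\le2$, $|\operatorname{Im}z|\le\lambda\omega_j/2$,

$$|G_j|+|G_j''|\le C,\qquad|G_j-G_{j-1}|\le Ce^{-2^{j-1}}\quad(j\ge2).\tag{8}$$

On the real interval $[-2,2]$,

$$|G-G_j|\le Ce^{-2^j},\qquad G_j'\to G'\ \text{uniformly}.\tag{9}$$

## D Proof for Gated Rejection Sampling

We need three lemmas. Let $\hat\Psi_n$ be the empirical version of $\Psi$ from $n$ independent uniform actions, and let $\hat\mu_n\in[0,1]$ solve $\hat\Psi_n=1$.

**Lemma 3 (Empirical normalizer).** *Suppose $G$ is continuously differentiable and $G'\ge\kappa G$ on $[-1,1]$ for some $\kappa>0$. Then $-\Psi'(\mu)\ge\kappa$ and $|\hat\mu_n-\mu|\le C|\hat\Psi_n(\mu)-1|$. Consequently, $\Pr(|\hat\mu_n-\mu|>t)\le2e^{-cnt^2}$.*

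*Proof.* On $[0,1]$ we have $\Psi'\le-\kappa\Psi$ and $\hat\Psi_n'\le-\kappa\hat\Psi_n$. Hence $\hat\Psi_n(m)$ is at least $e^{\kappa(\hat\mu_n-m)}$ for $m\le\hat\mu_n$, and at most this value for $m\ge\hat\mu_n$. Set $m=\mu$ and apply Hoeffding's inequality. ∎

**Lemma 4 (Composition).** *Suppose a routine has scale $L_1$, and each of its inputs is produced by a fresh run of a routine of scale $L_2$. Then the composite routine has scale $2L_1L_2$.*

*Proof.* Let $R$ be the number of calls and $S_k$ the cost of the first $k$ calls. By Jensen's inequality, $\exp(S_k/(L_1L_2)-k/L_1)$ is a nonnegative supermartingale. Optional stopping and Cauchy–Schwarz give $\mathbb E\exp(S_R/(2L_1L_2))\le(\mathbb Ee^{R/L_1})^{1/2}\le2$. ∎

**Lemma 5 (Range reduction).** *Let $b$ be a positive integer. Given independent copies of a real variable $W$ with $|W|\le b$ and $|\mathbb EW|\le\frac1{25}$, one can generate $W'$ with $|W'|\le\frac14$ and $\mathbb EW'=\mathbb EW$, with scale $O(b^2)$.*

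*Proof.* Let $w=\mathbb EW$. Randomly round copies of $W/b$ to signs with mean $w/b$, and add them until the sum reaches $\pm b$. From any position, the walk exits within $Cb^2$ steps with probability at least $\frac14$, by comparison with the symmetric walk. So this step has scale $O(b^2)$. By the gambler's ruin formula, the exit sign has mean

$$y=\tanh\big(b\operatorname{artanh}(w/b)\big),\qquad|y|\le\operatorname{artanh}\tfrac1{25}\le\tfrac1{20}.$$

Thus $w=\chi(y)$, where $\chi(y)=b\tanh(b^{-1}\operatorname{artanh}y)$. On the complex disc $|y|\le\frac12$ we have $|\chi|\le b\tan(0.55/b)<1$. Hence $\chi(y)=\sum_{i\ge1}\chi_iy^i$ with $|\chi_i|\le2^i$.

Fact 1 turns exit signs into independent signs $S_1,S_2,\dots$ with mean $10y$, each with scale $O(1)$. Choose $i\ge1$ with probability $4\cdot5^{-i}$ and output

$$W'=\tfrac14\,2^{-i}\chi_i\,S_1\cdots S_i.$$

Then $|W'|\le\frac14$ and $\mathbb EW'=\sum_i\chi_iy^i=w$. Lemma 4 gives the scale. ∎

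**Proof for Proposition 2.**

*The pilot.* Let $d=-\Psi'(\mu)\in[1/\lambda,C]$. Let $\beta>0$ be a small constant, chosen below, and put $\rho_j=\beta\omega_j$. Compute the empirical normalizer $\hat\mu$ from $O(n_J)$ queries. Let $\hat d$ be the average of $G'(Q(a)-\hat\mu)$ over $O(n_J)$ further uniform actions. Call the pilot successful if

$$|\hat\mu-\mu|\le\beta\rho_J,\qquad|\hat d-d|\le\beta.$$

We have $n_J\omega_J^2\ge2^J$, and $\Psi'$ is Lipschitz on $[0,1]$. By Lemma 3 and Hoeffding's inequality, sufficiently large constants in the sample sizes give success probability at least $1-e^{-2^J}$. Condition on a successful pilot. For small $\beta$, we have $\hat d\ge1/(2\lambda)$.

*Linearization.* Let $D_j$ be the closed complex disc with center $\hat\mu$ and radius $\rho_j$, and let $\ell(m)=1-\hat d(m-\hat\mu)$. For small $\beta$ and $m\in D_j$, the point $Q(a)-m$ lies in the rectangle of (8). Let $3\le j\le J$, $i\in\{j-1,j\}$ and $m\in\partial D_j$. Taylor expansion at $\mu\in D_j$ gives

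$$\Psi_i(m)-\ell(m)=(\Psi_i(\mu)-1)+(\Psi_i'(\mu)+\hat d)(m-\mu)+\hat d(\mu-\hat\mu)+O(\rho_j^2).$$

By (9), its modulus is at most

$$C\Big(e^{-2^{j-1}}+\rho_j\sup_{[-2,2]}|G'-G_i'|+\beta\rho_j\Big),$$

where $C$ does not depend on $\beta$. Choose $\beta$ small, and then a constant $j_0$ large. By (7) and (9), for $j_0\le j\le J$ and $i\in\{j-1,j\}$,

$$|\Psi_i-\ell|\le\hat d\rho_j/25\quad\text{on }\partial D_j.\tag{10}$$

We also take $\beta$ small enough that $-\Psi'\ge1/(2\lambda)$ on $D_1\cap\mathbb R$.

*A formula for the root.* Put $g_{j_0-1}(x,m)=\ell(m)$, and $g_j(x,m)=G_j(x-m)$ for $j\ge j_0$. Let $\Phi_j(m)=\mathbb E_\nu g_j(Q,m)$. For $j_0\le j\le J$ and $v\in[0,1]$, define

$$\Phi_{j,v}=(1-v)\Phi_{j-1}+v\Phi_j,\qquad w_{j,v}(m)=\frac{\Phi_{j,v}(m)-\ell(m)}{\hat d(m-\hat\mu)}.$$

By (10), $|w_{j,v}|\le\frac1{25}$ on $\partial D_j$. Moreover,

$$\Phi_{j,v}(m)-1=-\hat d(m-\hat\mu)\big(1-w_{j,v}(m)\big).$$

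By Rouché's theorem, $\Phi_{j,v}-1$ has exactly one zero $\mu_{j,v}$ in $D_j$. This zero is simple, and it is real by symmetry under conjugation. We have $\mu_{j_0,0}=\hat\mu$. Since the discs are nested, $\mu_{j+1,0}=\mu_{j,1}$.

Set $\mu_J=\mu_{J,1}$, so that $\Psi_J(\mu_J)=1$. By (9), $|\Psi(\mu_J)-1|\le Ce^{-2^J}$. The lower bound on $-\Psi'$ then gives $|\mu_J-\mu|\le Ce^{-2^J}$.

Implicit differentiation and the residue theorem give

$$\partial_v\mu_{j,v}=-\frac1{2\pi\mathrm i}\oint_{\partial D_j}\frac{\Phi_j-\Phi_{j-1}}{\Phi_{j,v}-1}\,dm.$$

Integrating in $v$ and summing over $j$, we obtain

$$\mu_J=\hat\mu+\frac1{\hat d}\sum_{j=j_0}^J\mathbb E_{v,m}\left[\frac{\Phi_j(m)-\Phi_{j-1}(m)}{1-w_{j,v}(m)}\right],\tag{11}$$

where $v$ is uniform on $[0,1]$ and $m$ is uniform on $\partial D_j$.

*The estimator.* Choose $j\in\{j_0,\dots,J\}$ with probability $p_j$ proportional to $e^{-2^{j-1}}$. The normalizing factor is bounded above and below independently of $J$. Choose $v$ and $m$ as in (11).

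One uniform query gives an unbiased estimate of $w=w_{j,v}(m)$, whose modulus is at most $C/\omega_j$ by (8). Apply Lemma 5 to its real and imaginary parts. This produces independent complex variables $W_1',W_2',\dots$ with mean $w$ and modulus at most $\frac12$. Choose $k\ge0$ with probability $2^{-k-1}$ and set $Z=2\prod_{l\le k}(2W_l')$. Then $|Z|\le2$, and given $j,v,m$ its mean is $\sum_kw^k=1/(1-w)$. With a fresh action $a\sim\nu$, output

$$Y=\hat\mu+\operatorname{Re}\frac{\big(g_j(Q(a),m)-g_{j-1}(Q(a),m)\big)Z}{\hat d\,p_j}.$$

By (11), $\mathbb EY=\mu_J$. By (8) and the choice of $p_j$, $|Y|\le C$.

*The cost.* Given $j,v,m$, Lemmas 4 and 5 show that the routine has scale $C_1\omega_j^{-2}$ for a constant $C_1$. Since $\omega_J\le\omega_j$, Jensen's inequality and (7) give

$$\mathbb Ee^{\omega_J^2T/C_1}\le\sum_jp_j2^{\omega_J^2/\omega_j^2}\le1+\omega_J^2\sum_jp_j\omega_j^{-2}\le e^{C\omega_J^2}.\qquad∎$$

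**Proof for Theorem 2.**

*Accuracy.* Condition on a successful pilot and ignore the query cap for now. A round of Algorithm 1 accepts its proposal $a$ with probability $G_J(Q(a)-\mu_J)/M$. Since $\Psi_J(\mu_J)=1$, it succeeds with probability $1/M$. All rounds therefore fail with probability at most $e^{-2^J}$. An accepted action has law $G_J(Q(a)-\mu_J)/|\mathcal A|$. By (9) and Proposition 2, this law is within $Ce^{-2^J}$ of $\pi_Q$.

*Cost.* For each round, put $V=2^j$ if it fails at test $j$, and $V=0$ otherwise. By Lemma 2, $\mathbb Ee^{V/2}\le C$. By Markov's inequality for the exponential moment, the sum of $V$ over the $O(2^J)$ rounds is $O(2^J)$, except with probability $e^{-2^J}$.

A round that fails at test $j$ uses $n_j\le2V/\omega_J^2$ test coins. The successful round uses $n_J$ test coins, and every round uses one initial coin. So $O(n_J)$ coins are tossed in total, outside the exceptional event.

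We apply the exponential Markov inequality twice more. Each coin has scale $O(1)$, so the first $O(n_J)$ coins consume $O(n_J)$ copies of $Y$, except with probability $e^{-n_J}$. By Proposition 2, the first $O(n_J)$ copies consume $O(n_J)$ queries, except with probability $e^{-\omega_J^2n_J}\le e^{-2^J}$. A large enough cap is thus reached with probability $O(e^{-2^J})$. Accounting also for a failed pilot, we get

$$N(Ce^{-2^J})=O(2^J/\omega_J^2).\tag{12}$$

*Choice of widths.* Put $b_j=(2^{j-1}/B(2^{j-1}))^{1/2}$. This sequence is non-increasing, and it is summable by Cauchy condensation. The sequence $\max_{i\le j}2^{i-j}b_i$ is also summable. Scale it to have sum $\frac14$ and call the result $\omega_j$. Then (3) holds and $\omega_j\ge cb_j$.

Given a large $k$, choose $J$ with $2^{J-1}\le k<2^J$. Then $Ce^{-2^J}\le2^{-k}$, and (12) gives $N(2^{-k})=O(B(2^{J-1}))=O(B(k))$. Sparsity follows from Proposition 1. ∎

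## E Proof for Upper Bounds of Basic Regularizers

For a constant $M>1$, an *ideal round* returns each action $a$ with probability $\pi_Q(a)/M$, and otherwise fails.

**Lemma 6.** *Let $b>0$. Suppose that, for every $\eta\in(0,1]$, an ideal round can be simulated within total variation $\eta$ using $O(\eta^{-b})$ queries. Then $N(\varepsilon)=O(\varepsilon^{-b})$. The same holds for expected queries and $\bar N$.*

*Proof.* Let $\varrho=1-1/M$. Run rounds $i=0,1,\dots$ with accuracy $\eta_i=\varepsilon\varrho^{-i/2}$ until one succeeds or $\eta_i>1$. Couple them with ideal rounds. The first disagreement occurs in round $i$ with probability at most $\varrho^i\eta_i$. All the ideal rounds fail with probability at most $\varepsilon^2$. So the error is $O(\varepsilon)$, and the costs form a geometric series with sum $O(\varepsilon^{-b})$. ∎

**Proof for Theorem 3(1).** Let $M=G(1)$. Draw $a\sim\nu$ and $y$ uniform on $(0,M)$, and define the score $S=Q(a)-G^{-1}(y)$. Accepting $a$ when $S>\mu$ is an ideal round. The score has no atoms, so $U=\Pr(S'>S\mid S)$ is uniform on $[0,1]$, where $S'$ is an independent score. Almost surely, $S>\mu$ if and only if $U<1/M$.

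We test this inequality in stages $i=0,\dots,I$. Stage $i$ draws $m_i=4^i(I-i+1)$ fresh scores and records the fraction $\hat U_i$ that exceed $S$. Stop when $|\hat U_i-1/M|>2^{-i}$ or $i=I$, and accept if $\hat U_i<1/M$.

Let $\Delta=|U-1/M|$, which has density at most $2$. By Hoeffding's inequality, a wrong decision at stage $i$ has probability at most

$$\mathbb E\exp\big(-2\cdot4^i\Delta^2-2(I-i)\big)\le2\cdot2^{-i}e^{-2(I-i)}.$$

These bounds sum to $O(2^{-I})$. The number of queries is always $O(4^I)$.

Since $U$ is uniform, $m_i\hat U_i$ is uniform on $\{0,\dots,m_i\}$. Stage $i+1$ is therefore reached with probability at most $3\cdot2^{-i}$, and the expected number of queries is $O(2^I)$. Lemma 6 gives both bounds. ∎

**Proof for Theorem 3(3).** Here $G(z)=(1+z/\tau)_+^\alpha$ with $\alpha=1/(q-1)>1$, and Lemma 3 applies. Let $k=\lceil\alpha\rceil-1$. The derivative $G^{(k)}$ is Hölder of order $\alpha-k$.

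*Expansion of the plug-in estimate.* For $0\le i\le k$, put $\psi_i=\Psi^{(i)}(\mu)/i!$ and $\xi_i=\hat\Psi_n^{(i)}(\mu)/i!-\psi_i$. The vector $\xi$ is a centered mean of $n$ bounded independent vectors, so $\mathbb E|\xi|^\alpha=O(n^{-\alpha/2})$. By Lemma 3, $h=\hat\mu_n-\mu$ is $O(|\xi|)$, and $-\psi_1\ge c$. Taylor expansion of the equation $\hat\Psi_n(\mu+h)=1$ gives

$$h=\Lambda(h)+O(|\xi|^\alpha),\qquad\Lambda(h)=-\frac1{\psi_1}\Big(\xi_0+\xi_1h+\sum_{i=2}^k(\psi_i+\xi_i)h^i\Big).$$

Set $h_0=0$ and $h_{l+1}=\Lambda(h_l)$. Each $h_l$ is a polynomial in $\xi$ of size $O(|\xi|)$. At such arguments $\Lambda'=O(|\xi|)$, so induction gives $|h-h_l|=O(|\xi|^{l+1}+|\xi|^\alpha)$. In particular, $h=h_k+O(|\xi|^\alpha)$.

Now expand $G$ and discard monomials of degree above $k$. Uniformly in $x\in[0,1]$,

$$G(x-\hat\mu_n)=G(x-\mu)+R_x(\xi)+O(|\xi|^\alpha).$$

Here $R_x$ is a polynomial of degree at most $k$ without constant term, and its coefficients do not depend on $n$. Expanding products of centered sample means shows that $\mathbb ER_x(\xi)$ is a linear combination of $n^{-1},\dots,n^{-(k-1)}$, with coefficients independent of $n$.

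*Removing the bias.* Choose $c_1,\dots,c_k$ with $\sum_lc_l=1$ and $\sum_lc_ll^{-i}=0$ for $1\le i<k$. This is a nonsingular Vandermonde system. Then

$$X=\sum_{l=1}^kc_l\,G(x-\hat\mu_{ln})\quad\text{satisfies}\quad\mathbb EX=G(x-\mu)+O(n^{-\alpha/2}).$$

*Restoring positivity.* Let $\Delta=\max_l|\hat\mu_{ln}-\mu|$ and $v=x-\mu+\tau$, and let $D$ be a large constant. If $v\ge D\Delta$, the mean value theorem gives

$$|X-G(x-\mu)|\le C\Delta v^{\alpha-1}\le G(x-\mu),$$

so $X\ge0$. Otherwise every term of $X$ is $O(\Delta^\alpha)$. Hence replacing $X$ by its positive part $X_+$ changes the mean by $O(\mathbb E\Delta^\alpha)=O(n^{-\alpha/2})$.

Finally, let $M=G(1)\sum_l|c_l|$. Draw $a\sim\nu$, compute $X$ at $x=Q(a)$ from fresh samples, and accept with probability $X_+/M$. This simulates an ideal round within $O(n^{-\alpha/2})$ using $O(n)$ queries. Lemma 6 gives $N(\varepsilon)=O(\varepsilon^{-2/\alpha})=O(\varepsilon^{-2(q-1)})$. ∎
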